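# How Many Trials Force the Sum Rule?

Claude

*Autonomous unpublished manuscript*

## Abstract

Knuth and Skilling derive the sum rule from order and associativity, with an unlimited supply of atoms. We determine how much repetition such a conclusion needs. Consider a real valuation of $n$ independent, identically valued trials of an experiment with at most $k$ outcomes. Non-empty events have positive value, and disjoint union and direct product preserve order. The least $n$ that always forces the single-trial values to be a strictly increasing regrade of a measure is $\Theta(\log k)$. If the direct product is commutative, it is $(\tfrac12+o(1))\log k/\log\log k$. The lower bounds come from explicit finite models that obey order, associativity and distributivity wherever the operations are defined. In contrast, a number of trials independent of $k$ forces a measure that preserves every weak comparison, although it may merge distinct values.

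## 1. Introduction

A finite foundation should be able to say how large a finite system it needs.

Knuth and Skilling [1] obtain the calculus of probability from the symmetries of finite lattices. They avoid continuity by allowing as many atoms as the argument calls for. The natural improvement would use only the experiment at hand, repeated a fixed number of times. We show that this is impossible if distinct values must remain distinct, and possible if they may merge. We also find the cost of omitting commutativity of the direct product, which [1] does not assume: the required number of trials grows by a factor of order $\log\log k$.

Section 2 gives the background and Section 3 lists the assumptions under which all our results hold. Section 4 determines the number of trials that forces the sum rule and states the examples that make the bounds sharp. Section 5 treats the weaker conclusion. The longer proofs are in three appendices.

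## 2. Setting the Scene

An experiment has a finite set $\Omega$ of at least two **atoms**. An **event** of **degree** $d$ is a subset of $\Omega^d$, and is a statement about $d$ trials. We write $AB$ for the direct product $A\times B$ and identify an event with its indicator vector. A **difference** is a vector $A-B$, that is, a vector with entries in $\{-1,0,1\}$.

A valuation assigns a real number $m(A)$ to each event of degree at most $n$. A probability measure $q$ on $\Omega$ **agrees** with $m$ if
$$m(A)\le m(B)\iff q(A)\le q(B)\qquad(A,B\subseteq\Omega).$$
This says that a strictly increasing regrade makes the single-trial values obey the sum rule. The measure **almost agrees** if the forward implication holds. The regrade is then only non-decreasing.

### 2.1 Commentary

Kraft, Pratt and Seidenberg [2] showed that, in a single trial, preservation of order under disjoint union forces neither kind of agreement. They and Scott [3] characterized agreement by cancellation conditions.

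The closest earlier work is that of Kaplan and Fine [4]. They proved that a comparative probability model of many independent, identically distributed trials must be additive, and that some marginal orders have no joint order at all. Theorem 1 is a sharp quantitative counterpart of their first result. We know of no earlier lower bound on the number of trials that grows with $k$, and of no earlier bound for almost agreement that is independent of $k$.

Halpern [5] gave a finite counterexample to Cox's theorem in which the conjunction rule fails to be associative. Our examples keep associativity and survive any prescribed number of trials. Among recent work, Beluhov [6] settled the dimensions in which all translation-invariant orders on grids are linear, and Surace [7] derived additivity from principles that range over all finite universes. Neither counts trials.

## 3. Axioms

An **$n$-trial valuation** obeys the following four axioms whenever all events involved have degree at most $n$. Here $A,B,C$ have equal degree.

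- **Fidelity.** $m(\emptyset)=0<m(A)$ for non-empty $A$.
- **Combination.** If $C$ is disjoint from $A$ and $B$, then $m(A)\le m(B)\iff m(A\cup C)\le m(B\cup C)$.
- **Independence.** If $E$ is non-empty, then $m(A)\le m(B)\iff m(AE)\le m(BE)\iff m(EA)\le m(EB)$.
- **Repetition.** $m(A\Omega)=m(A)=m(\Omega A)$.

Repetition says that the trials are valued alike. The valuation is **commutative** if also $m(AB)=m(BA)$. By combination, the comparison of $A$ with $B$ depends only on $A-B$. We write $A-B\succeq0$ when $m(A)\ge m(B)$, and use $\succ$ for strict inequality.

Our positive results assume nothing more, but our examples have further structure. A valuation **has operators** if there are partial operations on its set of values with
$$m(A\cup B)=m(A)\oplus m(B)\quad(A\cap B=\emptyset),\qquad m(AB)=m(A)\otimes m(B),$$
which obey these laws wherever both sides are defined:

- Both operations are associative.
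- Both are strictly increasing in each argument (for $\otimes$, when the other argument is non-zero).
- $\otimes$ distributes over $\oplus$.

With fidelity, these are axioms 0–4 of [1], confined to the values that occur.

The valuation also **has chaining** if it extends to conditional values $p(A\mid C)$, for $C$ non-empty, with $p(A\mid\Omega^d)=m(A)$ and
$$p(A\cup B\mid C)=p(A\mid C)\oplus p(B\mid C)\qquad(A\cap B=\emptyset),$$
$$p(A\cap B\mid C)=p(A\mid B\cap C)\odot p(B\mid C)\qquad(B\cap C\ne\emptyset).$$
The laws above must hold on the enlarged set of values, and $\odot$ must obey the same laws as $\otimes$. This includes the remaining axiom 5 of [1].

## 4. Agreement

Let $N(k)$ be the least $n$ such that every $n$-trial valuation on at most $k$ atoms has an agreeing measure. Define $N_c(k)$ likewise for commutative valuations.

**Theorem 1.** *As $k\to\infty$,*
$$\boxed{\;N(k)=\Theta(\log k),\qquad N_c(k)=\Big(\frac12+o(1)\Big)\frac{\log k}{\log\log k}.\;}$$

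### 4.1 Enough Trials

A **die** is a family of disjoint non-empty events, its faces, of equal degree and equal value. Appendix A gives a non-decreasing function $b(k)=O(\sqrt k)$, with $b(k)\le k\,b(1)$, such that a die of degree at most $n-1$ with $b(k)$ faces forces agreement. It remains to build dice.

Let $H$ be a non-empty proper subset of $\Omega$, with complement $\bar H$. Repetition gives $m(H\Omega)=m(\Omega H)$, and cancelling $HH$ gives $m(H\bar H)=m(\bar HH)$. This is von Neumann's fair coin [8]. By independence, the products of $j$ such pairs form a die of degree $2j$ with $2^j$ faces. Hence
$$N(k)\le 1+2\lceil\log_2 b(k)\rceil .$$

With commutativity, all rearrangements of a word have equal value, as in Elias's refinement [9]. Let $D$ be least with $D!\ge b(k)$ and $D\ge2b(1)$, and suppose there are $k'\le k$ atoms.

- If $D\le k'$, a word of $D$ distinct atoms has $D!\ge b(k')$ rearrangements.
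- If $D>k'$, use every atom once and fill the remaining places with the last atom. This word has $D(D-1)\cdots(D-k'+2)\ge D\,k'!/2\ge b(k')$ rearrangements.

Hence $N_c(k)\le D+1=(\frac12+o(1))\log k/\log\log k$.

### 4.2 Too Few Trials

**Theorem 2.** *There is an absolute constant $K$ such that, for every $n\ge1$, there are $n$-trial valuations with operators and with no agreeing measure, of each of these kinds:*

*(a) on at most $K^n$ atoms;*

*(b) commutative, on at most $K^n(n!)^2$ atoms;*

*(c) commutative and with chaining, on at most $K^n(n!)^4$ atoms.*

Appendix B gives the construction. An $n$-trial valuation restricts to any smaller number of trials, and $\log n!=n\log n+O(n)$. Parts (a) and (b) therefore give the lower bounds in Theorem 1. Part (c) shows that assuming chaining as well can reduce $N_c(k)$ by a factor of at most $2+o(1)$.

## 5. Almost Agreement

One might hope to strengthen these examples so that no measure even almost agrees. For large $n$, that cannot be done.

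**Theorem 3.** *There is an absolute constant $n_0$ such that every $n_0$-trial valuation, on any finite number of atoms, has an almost agreeing measure. Commutativity is not required.*

The dice of Section 4.1 are of bounded size when $n$ is bounded. The proof in Appendix C builds nearly fair dice instead. Failure of almost agreement forces many disjoint events to be of comparable size. Three trials of these events contain a large die that is fair to exponential accuracy. That die produces still more events of comparable size, and the process continues until the atoms run out.

## 6. Conclusions

### 6.1 Summary

Under the four axioms of Section 3, the number of trials needed for at most $k$ atoms is as follows.

| Conclusion | Without commutativity | With commutativity |
|---|---|---|
| Agreeing measure | $\Theta(\log k)$ | $(\frac12+o(1))\log k/\log\log k$ |
| Almost agreeing measure | $O(1)$ | $O(1)$ |

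### 6.2 Commentary

The examples use partial operations, so they do not contradict a theorem that assumes unlimited combination. They show that this assumption cannot be replaced by any fixed number of repetitions, even when all six axioms of [1] hold on the values that occur.

We have not determined the leading constant of $N(k)$ or the least possible $n_0$. With commutativity and chaining, our bounds place the leading constant between $\frac14$ and $\frac12$.

## Appendix A: Die Theorem

We use Spencer's theorem [10], extended to any number of vectors by [11]:

> There is an absolute constant $c_0$ such that every finite list of vectors in $[-1,1]^k$ can be given signs so that every entry of the signed sum has size at most $c_0\sqrt k$.

Put $b(k)=\lceil2c_0\sqrt k\rceil+1$.

**Theorem.** *An $n$-trial valuation on $k$ atoms has an agreeing measure if it has a die of degree at most $n-1$ with $b(k)$ faces.*

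### A.1 Counting Lemma

*Let $C_{a,i}$, for $a\in I$ and $1\le i\le M$, be disjoint events of one degree whose values do not depend on $i$. The comparison of two unions of these cells depends only on the difference $z\in[-M,M]^I$ of their count vectors. This gives each such integer vector a sign. If $x,y,x+y$ all lie in this box and $x,y\succeq0$, then $x+y\succeq0$, strictly so if $x\succ0$ or $y\succ0$.*

**Proof.** By combination, exchanging a cell for another of the same type $a$ leaves the value of a union unchanged. We may therefore use the first cells of each type and cancel those in common. What remains has count vectors $z^+$ and $z^-$.

In each coordinate, the vectors $0,x,x+y$ differ pairwise by at most $M$. One translation puts all three in $\{0,\dots,M\}^I$, and transitivity finishes the proof. (This translation argument also appears in [6, Lemma 1].) ∎

### A.2 Bracketing Lemma

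*Suppose $Q$ vectors in $[-1,1]^k$ have their sum in the box $[-b(k),b(k)]^k$. They can be added along a binary tree of depth at most $\lceil\log_2Q\rceil$ with every intermediate sum in that box.*

**Proof.** We use recursive halving by discrepancy, as Jansen and Rohwedder [12] do for integer programs. Pair the vectors, leaving at most one over. Apply Spencer's theorem to half the difference of each pair. The signs split the list into parts of sizes $\lfloor Q/2\rfloor$ and $\lceil Q/2\rceil$ whose sums differ by a vector $\delta$ with $\|\delta\|_\infty\le2c_0\sqrt k+1$. If the total is $s$, the parts sum to $(s\pm\delta)/2$, and both lie in the box. Repeat within each part. ∎

### A.3 End of Proof

The cancellation theorem [2, 3] states that, if no measure agrees, there is a finite list of single-trial differences with sum zero, all $\succeq0$ and at least one $\succ0$.

Let $F_i$ be the faces of the die and apply A.1 to the cells $aF_i$, $a\in\Omega$. By independence, cells of one type have equal value, and single-trial differences keep their original signs. Bracket the list by A.2. Applying A.1 at every node gives $0\succ0$, a contradiction. ∎

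## Appendix B: Counterexample Theorem

We prove Theorem 2. Events will be represented by polynomials, so that associativity and distributivity hold automatically. As in the classical construction of non-Archimedean ordered rings, signs are read from leading terms. Here the signs will be consistent on any few polynomials, but inconsistent on a particular long list.

### B.1 A Subspace with Short Relations

Let $G=\{0,1\}^\nu$ and $r=2^\nu$, with $\nu\ge2$ to be chosen. We list linear forms on $\mathbb R^G$ following the stages of the fast Walsh–Hadamard transform. Each form is a tensor product of $\nu$ row vectors of length two. For each direction $1\le i\le\nu$ and level $0\le l\le\nu-1$, take all products in which

- factor $i$ is $(1,-1)$;
- each of the first $l$ other factors is $(1,1)$ or $(1,-1)$;
- each remaining factor is $(1,0)$ or $(0,1)$.

Index these forms, keeping repetitions, by a set $\Lambda$ of size $\nu^2r/2$. They define a map $\varphi:\mathbb R^G\to\mathbb R^\Lambda$. Call its image $L$.

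Level $0$ consists of the differences across the edges of the cube $G$. Level $\nu-1$ includes all non-constant characters of $G$. The kernel of $\varphi$ consists of the constants. Thus the vectors $v_x=\varphi(e_x)$, $x\in G$, have entries in $\{-1,0,1\}$ and satisfy
$$\sum_{x\in G}v_x=0,\tag{1}$$
while every proper subfamily is linearly independent.

The edge differences obey a four-term relation around each square face. Each form of positive level is the sum or difference of two forms of the preceding level. Write all these **relations** as vectors $\varepsilon\in\mathbb Z^\Lambda$, so that $\|\varepsilon\|_1\le4$.

Their common kernel is exactly $L$. Indeed, square faces generate the cycles of the cube, so the face relations make the level-0 entries the edge differences of some function. The other relations then determine all remaining entries.

### B.2 Sparsity Lemma

*If $T\in L^{\otimes j}$ has integer entries of size at most $\beta$, then $T\in(\operatorname{span}\{v_x:x\in S\})^{\otimes j}$ for some $S\subseteq G$ with $|S|\le j2^j\beta^2$.*

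**Proof.** Write $T=\varphi^{\otimes j}c$, where $c:G^j\to\mathbb R$ has mean zero in each argument. Every unnormalized Fourier coefficient of $c$ is either zero or an entry of $T$. Parseval's identity gives $\sum c^2\le\beta^2$.

For $y\in G^j$, obtain $c_y$ by applying $u(x)\mapsto u(x)-u(y_i)$ in argument $i$, for every $i$. Since $\varphi$ kills constants, $\varphi^{\otimes j}c_y=T$. Since $u(x)-u(y_i)$ is a signed sum of edge differences, every value of $c_y$ is an integer combination of entries of $T$, and so is an integer.

For a function $u$ of mean zero,
$$\frac1r\sum_y\sum_x\big(u(x)-u(y)\big)^2=2\sum_xu(x)^2 .$$
Apply this in each argument in turn, noting that the untreated arguments keep mean zero. Some $y$ then has $\sum c_y^2\le2^j\beta^2$. This $c_y$ is non-zero on at most $2^j\beta^2$ tuples. Let $S$ consist of the points occurring in them. ∎

### B.3 Signs of Polynomials

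Take real polynomials in variables $X_a$, $a\in\Lambda$. For part (a), these and all further variables are non-commuting. For parts (b) and (c) they commute. Introduce variables $Y_a$, and one variable $t_\varepsilon$ for each relation, and make the injective substitution
$$X_a\mapsto Y_a+\sum_\varepsilon\varepsilon_at_\varepsilon.\tag{2}$$

The **shape** of a monomial is obtained by replacing every $Y_a$ by a star. Rank shapes so that fewer stars is higher, then shorter length is higher, and then lexicographically. Multiplication on either side preserves this strict order. For $f\ne0$, let $\operatorname{lead}f$ be the sum of the terms of highest shape after substitution. There are no zero divisors, so $\operatorname{lead}(fg)=\operatorname{lead}f\cdot\operatorname{lead}g$.

Put $V_x=\sum_av_x(a)Y_a$. For a proper subset $S\subsetneq G$, the $t_\varepsilon$ and the $V_x$ with $x\in S$ are independent linear forms, so they freely generate a subalgebra. Fix one degree-lexicographic order on formal monomials in all the symbols $t_\varepsilon$ and $V_x$, $x\in G$. Call $f\ne0$ **$S$-positive** if $\operatorname{lead}f$ lies in this subalgebra and has positive top coefficient there.

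An $S$-positive polynomial stays so when $S$ is enlarged to another proper subset. Products of $S$-positive polynomials are $S$-positive, and so are sums. For a sum, either one leading shape is higher and prevails, or the shapes coincide and the two leads add without their top terms cancelling.

Put $D=n$ for parts (a) and (b), and $D=2n$ for part (c). Call a polynomial **small** if it can be written as a combination of words of length at most $D$ in the $X_a$, with integer coefficients of size at most $3^D$. Rearranged words count separately here, even when the variables commute. Set
$$\beta=\begin{cases}12^D&\text{(non-commuting)}\\12^DD!&\text{(commuting),}\end{cases}\qquad w=D2^D\beta^2.$$

**Sign Lemma.** *Suppose $r>w$. If $f\ne0$ is small, then $f$ or $-f$ is $S$-positive for some $S$ with $|S|\le w$.*

**Proof.** Let the leading shape have length $h\le D$ and $j$ stars. Let $f_h$ be the degree-$h$ part of $f$. If $j=0$, take $S=\emptyset$. Assume $j\ge1$.

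With non-commuting variables, the coefficients of $\operatorname{lead}f$ form an integer tensor $T$, indexed by the letters that fill the stars. It is the coefficient tensor of $f_h$ contracted with $h-j$ relations, so its entries have size at most $4^D3^D$. Contracting any remaining slot with a relation gives the coefficients of a shape with fewer stars, and these vanish. Hence $T\in L^{\otimes j}$.

With commuting variables, $\operatorname{lead}f=t^\mu g(Y)$, where $g$ is homogeneous of degree $j$ with integer coefficients. By Taylor's formula,
$$g=\frac1{\mu!}\Big(\prod_\varepsilon\partial_\varepsilon^{\mu_\varepsilon}\Big)f_h ,$$
where $\partial_\varepsilon$ is the derivative in direction $\varepsilon$. Let $T$ be the integer tensor of $j$th partial derivatives of $g$. Every $h$th partial derivative of $f_h$ has size at most $h!\,3^D$, so the entries of $T$ have size at most $\beta$. Each $\partial_\varepsilon g$ is a multiple of the coefficient of a shape with fewer stars, and so vanishes. Again $T\in L^{\otimes j}$.

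In both cases, B.2 expresses $\operatorname{lead}f$ in the $t_\varepsilon$ and at most $w$ of the $V_x$. ∎

The number $w$ does not depend on $r$, so we may choose $r=2^\nu$ with $6w<r\le12w$. Then $|\Lambda|+1$ is $e^{O(D)}$ in the non-commuting case and $(D!)^2e^{O(D)}$ in the commuting case. Since $(2n)!\le4^n(n!)^2$, these are the sizes claimed in Theorem 2.

Call a small polynomial **positive** if it is $S$-positive for some $|S|\le w$. The union of six such sets is still a proper subset of $G$. Therefore:

> $(\ast)$ No expression formed by addition and multiplication from at most six positive polynomials is zero. When the variables commute, division may be used too.

In particular, exactly one of $\pm f$ is positive for small $f\ne0$. Also, a small polynomial that is the sum or product of two positive ones is positive, because $(\ast)$ prevents it from being zero or having a positive negative.

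### B.4 The Valuation

Choose signs $s_a=\pm1$ so that $f_a=s_aX_a$ is positive. Add one more atom, giving $\Omega=\Lambda\cup\{0\}$, and put $f_0=1-\sum_{a\in\Lambda}f_a$. Its lead is $1$, so it is positive. For an event $A$ of degree $d\le D$, put
$$f_A=\sum_{(a_1,\dots,a_d)\in A}f_{a_1}\cdots f_{a_d}.$$
Then $f_\Omega=1$, $f_{AB}=f_Af_B$, and $f_{A\cup B}=f_A+f_B$ for disjoint events.

Every $f_A-f_B$ is small. To see this, pad both events to degree $D$ with factors $\Omega$. A given word of length $h$ in the $X_a$ arises by choosing $h$ positions, placing either the required atom or the atom $0$ in each, and placing $0$ elsewhere. Its coefficient therefore has size at most $\binom Dh2^h\le3^D$.

By induction on products and then on sums, $f_A$ is positive for every non-empty $A$. Declare $f_A<f_B$ when $f_B-f_A$ is positive. By B.3, this totally orders the finite set of polynomials $f_A$. Let $m(A)$ be the rank of $f_A$, starting from $0$.

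Let $\oplus$ and $\otimes$ be addition and multiplication of polynomials, transferred to ranks and defined whenever the result has a rank. Associativity and distributivity are ring identities, and so is commutativity when the variables commute. Strict increase follows from
$$(f'+g)-(f+g)=f'-f,\qquad f'g-fg=(f'-f)g,\qquad gf'-gf=g(f'-f).$$
This gives combination and independence. Fidelity was shown above, and repetition follows from $f_\Omega=1$.

Finally, each $v_x$ obeys all the relations, so (2) sends $\sum_av_x(a)X_a$ to $V_x$. This linear polynomial is therefore positive. It equals $f_{A_x}-f_{B_x}$, where $A_x,B_x\subseteq\Lambda$ satisfy $A_x-B_x=(s_av_x(a))_a$. Thus
$$m(A_x)>m(B_x)\qquad\text{for every }x\in G.$$
By (1), every measure $q$ has $\sum_xq(A_x)=\sum_xq(B_x)$. So no measure agrees. This proves (a) and (b).

### B.5 Chaining

Now the variables commute and $D=2n$. Consider the rational functions $f_{A\cap C}/f_C$ for events of degree at most $n$, with $C$ non-empty. Taking $A\subseteq C$ and $A'\subseteq C'$, we have
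$$\frac{f_{A'}}{f_{C'}}-\frac{f_A}{f_C}=\frac{f_{A'C}-f_{AC'}}{f_{CC'}}.$$
The numerator is small and the denominator is positive. So a non-zero difference of two ratios is, up to sign, a quotient of two positive polynomials.

Declare $\rho<\rho'$ when $\rho'-\rho$ is such a quotient. By $(\ast)$, neither two nor three such quotients can sum to zero, so this is a total order. It extends the order of B.4 on events of degree at most $n$, and its least element is $0$. Let $p(A\mid C)$ be the rank of $f_{A\cap C}/f_C$, and regrade $m$ to match.

Let $\oplus$ represent addition, and let $\otimes$ and $\odot$ represent multiplication. All the required identities hold in the field of rational functions, and addition plainly preserves order. Suppose multiplication by a non-zero ratio $\tau$ reversed $\rho<\rho'$. Then $(\rho'-\rho)\tau+(\rho\tau-\rho'\tau)=0$ would violate $(\ast)$. This proves (c). ∎

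## Appendix C: Bounded-Trials Theorem

We prove Theorem 3. Suppose that an $n$-trial valuation on $k$ atoms has no almost agreeing measure. We reach a contradiction once $n$ exceeds an absolute constant.

### C.1 Ladders

Let $W_1,\dots,W_4$ be the degree-4 die of Section 4.1. For $d\le n-8$, apply A.1 to the cells $W_i\,\omega\,W_{i'}$, with types $\omega\in\Omega^d$. This gives a sign to each integer vector $z$ of degree $d$ with entries of size at most $4$. Differences keep their original signs.

Such a $z$ can be represented with $i'=1$ throughout. By independence, its sign can then be computed from the cells $W_i\omega$ alone, and so $zE$ has the sign of $z$ for every non-empty event $E$. Taking $i=1$ gives the same for $Ez$. All degrees, here and below, are at most $n-8$.

For vectors with entries of size at most $2$, write $x\preceq y$ when $y-x\succeq0$. This is a total preorder. Non-empty event factors can be inserted or cancelled on either side, and two inequalities between differences can be added.

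A **ladder** is a sequence of differences $g_0,g_1,\dots,g_\ell\succeq0$ with $2g_i\preceq g_{i+1}$. Multiplying a ladder by a non-empty event gives a ladder, and so does taking the termwise $\preceq$-maximum of two ladders. Induction on depth gives the following rule.

**Tree rule.** *Suppose differences, each $\preceq g_0$, are added along a binary tree of depth at most $\ell$, and every intermediate sum is a difference. Then the total is $\preceq g_\ell$.*

Call $E\subseteq\Omega$ **$\ell$-large** if
$$UEV\preceq g_0\quad\Longrightarrow\quad U\Omega V\preceq g_\ell$$
for every ladder $g_0,\dots,g_\ell$ of degree $3$ and all non-empty events $U,V$ of total degree $2$. Either factor may be absent. The event $\Omega$ is $0$-large. The zero ladder shows that the empty event is never large.

An **$(M,\ell)$-die** consists of disjoint non-empty events $F_1,\dots,F_M$ of one degree, with $F_1$ of greatest value, and a ladder $h_0,\dots,h_\ell$ such that
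$$F_i-F_{i'}\preceq h_0\quad\text{for all }i,i',\qquad h_\ell\prec F_1 .$$
An exact die qualifies for every $\ell$, with the zero ladder. Put
$$M(j)=3b(j),\qquad \ell(j)=2\lceil\log_2(j+1)!\rceil+\lceil\log_2(jM(j))\rceil+1=O(j\log j).$$

### C.2 From a Die to a Large Event

*If there is an $(M(j),\ell(j))$-die of degree at most $n-11$, then the complement $R$ of any set $J$ of $j$ atoms is $\ell(j)$-large.*

**Proof.** Let $\mathcal U$ be the set of restrictions to $J$ of single-trial differences $v\preceq0$. It contains $-J$, and it contains $-a$ for each atom $a\in J$. Each $u\in\mathcal U$ satisfies $u\preceq R$, since $u=v-v|_R$ with $v\preceq0$ and $-v|_R\preceq R$.

The vector $J$ lies in the cone generated by $\mathcal U$. Otherwise Farkas's lemma gives $q\in\mathbb R^J$ with $q\cdot J>0$ and $q\cdot u\le0$ for all $u\in\mathcal U$. This $q$ is non-negative. Normalized and extended by zero, it almost agrees, contrary to hypothesis.

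By Carathéodory's theorem, at most $j$ linearly independent members of $\mathcal U$ suffice. Cramer's rule gives $\sum n_iu_i=\Delta J$, with integers $0\le n_i\le j!$ and $1\le\Delta\le j!$. Append $\Delta-1$ copies of $-J$. This writes $J$ as a sum of at most $(j+1)!$ members of $\mathcal U$. Bracket that sum by A.2, so that each node carries an integer vector $z\in[-b(j),b(j)]^J$.

Now suppose $URV\preceq g_0$ for a ladder $g_0,\dots,g_\ell$, where $\ell=\ell(j)$. Divide the faces into three banks of $b(j)$ each, with $F_1$ first in its bank. Give that bank to the root. Give the two children of each node the two banks that their parent does not have. Represent a node $z$ by the difference
$$z^*=\sum_{a\in J}\operatorname{sign}(z_a)\;UaV\cdot\big(\text{union of the first }|z_a|\text{ faces of its bank}\big).$$
The root becomes $UJVF_1$. A leaf $u$ becomes $UuVF_i$ for some $i$, and
$$UuVF_i\preceq URVF_i\preceq URVF_1\preceq g_0F_1 .$$

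At a node $z=x+y$, write $z^*=(x^*+y^*)+e$. The three banks are disjoint, so $x^*+y^*$ and $e$ are differences. For each $a$, the vector $e$ contains equally many faces with each sign. Hence $e$ is zero, or is a sum of at most $jM(j)$ disjointly supported terms of the form
$$UaV(F_i-F_{i'})\preceq UaVh_0\preceq U\Omega Vh_0 .$$
Add these terms along a balanced tree. At the very top, add the further term $URVF_1\preceq g_0F_1$.

We have expressed $U\Omega VF_1$ by a tree of depth at most $\ell$ in which every intermediate sum is a difference. The tree rule, with the ladder $\max(g_iF_1,\,U\Omega Vh_i)$, gives
$$U\Omega VF_1\preceq\max(g_\ell F_1,\;U\Omega Vh_\ell).$$
Since $h_\ell\prec F_1$, the second entry is strictly below the left side. So $U\Omega VF_1\preceq g_\ell F_1$, and we cancel $F_1$. ∎

### C.3 From One Large Event to Many

*Let $J$ consist of $j<k$ atoms of greatest value. If $R=\Omega\setminus J$ is $\ell$-large, then $\Omega$ splits into $j+1$ events, each $(\ell+j)$-large.*

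**Proof.** Deal the atoms cyclically, in decreasing order of value, into piles $P_1,\dots,P_{j+1}$. Match each atom of $P_{j+1}$ with the atom of $P_i$ dealt in the same round. This gives $P_{j+1}\preceq P_i$. For $i'\le j$, match each atom of $P_{i'}\setminus J$ with the atom of $P_{j+1}$ dealt in the preceding round. Thus
$$P_{i'}\setminus J\preceq P_{j+1}\preceq P_i\qquad\text{for all }i,i'.$$

Suppose $UP_iV\preceq g_0$. The event $URV$ is a disjoint union of $j+1$ events, each $\preceq g_0$. The tree rule gives $URV\preceq g_j$, and largeness of $R$ gives $U\Omega V\preceq g_{j+\ell}$. ∎

### C.4 From Many Large Events to a Die

We use the sunflower lemma of Erdős and Rado [13]:

> Among more than $s!(M-1)^s$ distinct sets of size $s$, there are $M$ whose pairwise intersections all coincide.

*Suppose $\Omega$ splits into $j$ events, each $\lambda$-large. Let $M\ge2$ and put $s=3\lambda+\ell+1$. If $j^3\ge2s^2M$, then there is an $(M,\ell)$-die of degree $3$.*

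**Proof.** Triple products of the $j$ events form $j^3$ disjoint non-empty cells. There are
$$\binom{j^3}{s}\ge(j^3/s)^s\ge2^s(sM)^s$$
unions of $s$ cells. Choose exactly $2^s(sM)^s$ of them and list them in order of value. The range of a block of this list is its last member minus its first, which is a difference $\succeq0$.

Cut the list into two consecutive halves. Their ranges add to at most the range of the whole, so twice the smaller range is at most the range of the whole. Keep the half with smaller range, and continue until $s$ cuts have been made. Read backwards, the ranges form a ladder $h_0,\dots,h_s$, and $h_s\preceq\Omega^3$.

The final block has range $h_0$ and contains $(sM)^s$ sets. It therefore contains a sunflower with $M$ members. Removing their common core leaves disjoint non-empty unions of cells $F_1,\dots,F_M$, all of whose differences are $\preceq h_0$. Number them so that $F_1$ has greatest value.

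Suppose $F_1\preceq h_\ell$. Then some cell $PP'P''$ is $\preceq h_\ell$. By largeness, we can replace its three factors by $\Omega$ one at a time, moving $\lambda$ steps up the ladder each time. This gives $\Omega^3\preceq h_{\ell+3\lambda}=h_{s-1}$. Hence $2\,\Omega^3\preceq h_s\preceq\Omega^3$, contrary to fidelity. So $h_\ell\prec F_1$. ∎

### C.5 End of Inductive Proof

Put $\lambda(1)=0$ and $\lambda(j+1)=\ell(j)+j$. Then $s(j)=3\lambda(j)+\ell(j)+1$ satisfies
$$2s(j)^2M(j)=O(j^{5/2}\log^2j).$$
Choose an absolute constant $j_0$ such that this quantity is at most $j^3$ for every $j>j_0$. Set
$$n_0=11+\max\{3,\;2\lceil\log_2M(j_0)\rceil\},$$
and suppose $n\ge n_0$.

We claim that, for each $j\le k$, the set $\Omega$ splits into $j$ events that are $\lambda(j)$-large. This is clear for $j=1$. Given the claim for $j$, there is an $(M(j),\ell(j))$-die of degree at most $n-11$. For $j\le j_0$ it is an exact die from Section 4.1, and for $j>j_0$ it comes from C.4. By C.2, the complement of any $j$ atoms is $\ell(j)$-large. If $j<k$, then C.3 gives the claim for $j+1$.

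At $j=k$, the same application of C.2 shows that the empty event is large. This is impossible, so an almost agreeing measure exists. ∎
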